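\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathds{1}}

\begin{document}

\title{\large\bf Minimax constants in density estimation for sampled data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract --} The marginal density of a stationary process in $\R^d$ is estimated from $n$ observations in $[0,T]$. The density lies in a Sobolev ball of order $s$. The departure of the bivariate densities from independence at lag $u$ is bounded by a convex envelope, of order $u^{-\gamma_0}$ near zero and integrable at infinity. For $\gamma_0\le1$, we show that the minimax integrated squared error over all estimators and all sampling schemes, sequential ones included, is equivalent to Pinsker's risk plus an explicit term of order $1/T$ or $(\ln T)/T$. Uniformly jittered and Poisson samplings attain this value. When the two terms are comparable, periodic sampling attains it if and only if $(1-|\xi|^s)_+^2$ is positive definite: for $s=1$ exactly when $d\le3$, and never for $s\ge2$. For $\gamma_0>1$ we obtain the minimax rate.

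\section{Introduction}

Let $\{X_t,t\in\R\}$ be a stationary process with values in $\R^d$ and unknown marginal density $f$. Suppose that it can be observed $n$ times during $[0,T]$. We look for the smallest mean integrated squared error (MISE) that can be guaranteed when both the estimator and the sampling times may be chosen freely.

For a continuous record, Castellana and Leadbetter \cite{CL} found that irregular paths allow the rate $1/T$. Kernel estimators for sampled data were studied by Masry \cite{Masry}, Bosq \cite{Bosq97} and Blanke and Pumo \cite{BP}. Lejeune \cite{Lejeune} treated histograms and frequency polygons under renewal, jittered and periodic samplings. When the density of $(X_0,X_u)$ is $O(u^{-\gamma_0})$, he gave a sampling step $\delta_n^*(\gamma_0)$ at which these estimators keep the rates of the independent and identically distributed (i.i.d.) case, at the cost of an additional constant $C_{\gamma_0}$ in the variance. These upper bounds leave three questions. Could another procedure use a shorter time of observation? Is the additional constant necessary? Does the choice of the sampling scheme matter?

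The lower bounds that we know concern either a continuous record or a regular grid. For a continuous record, minimax rates are given by Blanke and Bosq \cite{BB} and, for multivariate diffusions, by Amorino and Gloter \cite{AG1}. Efficiency bounds for scalar diffusions are in Kutoyants \cite{Kut}. For diffusions sampled with a fixed step, Butucea and Neumann \cite{BN} recover the i.i.d.\ constant of Pinsker \cite{Pinsker,EP}. At high frequency, the closest result is due to Amorino and Gloter \cite{AG2}: for scalar diffusions on a regular grid, the pointwise minimax rate is the slower of $1/T$ and the i.i.d.\ rate. None of these works gives the constant at the transition between the two regimes, or optimizes over the sampling times.

We answer the three questions for a class of processes defined by bivariate conditions of the kind used in \cite{Lejeune}. For $\gamma_0\le1$, the minimax MISE is equivalent to $a_n+b_T$, where $a_n$ is Pinsker's risk and $b_T$ is explicit. For $\gamma_0=1$, the term $b_T$ is asymptotically the one produced by Lejeune's constant. For every $\gamma_0$, the order of his time of observation cannot be reduced by any estimator or scheme. Finally, the schemes are not equivalent. For $\gamma_0\le1$, uniformly jittered and Poisson samplings are always efficient. At the critical step, periodic sampling is efficient if and only if the square of Pinsker's filter is positive definite. This fails in dimension $d\ge4$ for the smoothness suited to histograms, and already in dimension one for that suited to frequency polygons.

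Section \ref{prelim} sets the framework. Section \ref{optimal} gives the minimax risk over all schemes, and Section \ref{periodic} deals with periodic sampling. The scope of the results is discussed in Section \ref{disc}, and Section \ref{proofs} contains the proofs.

\section{Preliminaries and notations}\label{prelim}

All limits are taken as $n\to\infty$ and $T\to\infty$, with no relation between them unless one is stated. We write $x\sim y$ if $x/y\to1$, and $x\asymp y$ if $x/y$ stays between two positive constants. For $s\ge0$, put
\[
\F f(\xi)=\int e^{-2\pi i\xi\cdot x}f(x)\,\dd x,\qquad |f|_s^2=\int|\xi|^{2s}|\F f(\xi)|^2\,\dd\xi .
\]

\subsection{Sampling schemes}

A \emph{sampling scheme} is a sequence $t_1,\dots,t_n\in[0,T]$ in which $t_k$ is a measurable function of $X_{t_1},\dots,X_{t_{k-1}}$ and of a random seed independent of the process. The times need not increase. An estimator is a measurable function of the seed and the observations, with values in $L_2(\R^d)$. With $\delta=T/n$, we single out three schemes.

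\medskip
\noindent{\bf Poisson sampling} -- The $t_k$ are the points of a homogeneous Poisson process conditioned to have $n$ points in $[0,T]$. Up to order, they are i.i.d.\ and uniform.

\medskip
\noindent{\bf Jittered sampling} -- Here $t_k=(k-\frac12)\delta+Z_k$, with $Z_k$ i.i.d.\ and uniform on $[-\delta/2,\delta/2]$.

\medskip
\noindent{\bf Periodic sampling} -- Here $t_k=k\delta$.

\subsection{Assumptions}

Fix positive numbers $s,L,A,\gamma_0$, and a convex nonincreasing function $\omega:(0,\infty)\to[0,\infty)$ such that
\[
\omega(u)\sim Au^{-\gamma_0}\quad(u\to0),\qquad \int_1^\infty\omega(u)\,\dd u<\infty .
\]
Let $\X$ be the class of measurable, strictly stationary processes with the following properties.

\medskip
\noindent{\bf Assumptions H}
\begin{enumerate}
\item[(i)] $X_0$ has a density $f$ with $|f|_s^2\le L$.
\item[(ii)] For each $u>0$, $(X_0,X_u)$ has a density $f_u$, and $g_u=f_u-f\otimes f$ satisfies
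\[
|g_u(y,z)|\le\varphi(y)\,\omega(u),
\]
where $\varphi$ may depend on the process but not on $u$, and $\|\varphi\|_1\le1$.
\end{enumerate}

\begin{remark}\label{link}
Condition H(ii) merges the two parts of Assumptions $A_1'$ of \cite{Lejeune} into one envelope. The processes used for our lower bounds satisfy the high frequency assumptions of that paper. Their marginal densities are $C^\infty$, uniformly bounded and supported in a fixed cube. They satisfy H(ii), and $f_u(y,z)\le A\varphi(y)u^{-\gamma_0}$ for $u\le u_0$, with a positive continuous $\varphi$ and a $u_0>0$ that do not depend on $n$ or $T$. This follows from (\ref{member}) below.
\end{remark}

\subsection{Minimax mean integrated squared error}

The minimax risk of a scheme is $\inf_{\hat f}\sup_{\X}\E\|\hat f-f\|_2^2$. We denote it by $\Rk^{\rm Poi}$, $\Rk^{\rm jit}$ and $\Rk^{\rm per}$ for the three schemes above. Its infimum over all schemes is denoted by $\Rk$.

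Let $\lambda(\xi)=(1-|\xi|^s)_+$ be Pinsker's filter. Set $P_0=\int\lambda$ and $L_0=\int|\xi|^s\lambda(\xi)\,\dd\xi=P_0-\int\lambda^2$. Pinsker's bandwidth and risk are
\[
h_n=\Big(\frac{L_0}{Ln}\Big)^{\frac1{2s+d}},\qquad
a_n=\frac{P_0}{nh_n^d}=Lh_n^{2s}+\frac{\int\lambda^2}{nh_n^d}\asymp n^{-\frac{2s}{2s+d}} .
\]
The effect of the finite horizon will be measured by
\[
b_T=\begin{cases}
\dfrac2T\displaystyle\int_0^\infty\omega(u)\,\dd u&\text{if }\gamma_0<1,\\[2ex]
\dfrac{Ad}{s}\,\dfrac{\ln T}{T}&\text{if }\gamma_0=1,\\[2ex]
T^{-\frac{2s\gamma_0}{2s\gamma_0+d(\gamma_0-1)}}&\text{if }\gamma_0>1.
\end{cases}
\]

\section{Optimal sampling}\label{optimal}

\subsection{Minimax risk and time of observation}

\begin{theorem}\label{main}
\begin{enumerate}
\item If $\gamma_0\le1$, then
\[
\Rk\sim\Rk^{\rm jit}\sim\Rk^{\rm Poi}\sim a_n+b_T .
\]
\item For every $\gamma_0>0$, the risks $\Rk$, $\Rk^{\rm jit}$, $\Rk^{\rm Poi}$ and $\Rk^{\rm per}$ are all of exact order $a_n+b_T$.
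\end{enumerate}
\end{theorem}

Solving for $T$ gives the following consequence.

\begin{corollary}\label{time}
We have $\Rk=O(n^{-2s/(2s+d)})$ if and only if $\liminf T/T_n^*>0$, where
\[
T_n^*=n^{\frac{2s}{2s+d}}\ \ (\gamma_0<1),\qquad
n^{\frac{2s}{2s+d}}\ln n\ \ (\gamma_0=1),\qquad
n^{\frac{2s\gamma_0+d(\gamma_0-1)}{(2s+d)\gamma_0}}\ \ (\gamma_0>1).
\]
If $\gamma_0\le1$ and $\beta>0$, then $\Rk\sim(1+\beta)a_n$ if and only if
\[
T\sim\frac{2\int_0^\infty\omega}{\beta a_n}\ \ (\gamma_0<1),\qquad
T\sim\frac{2Ad}{2s+d}\,\frac{\ln n}{\beta a_n}\ \ (\gamma_0=1).
\]
\end{corollary}

\begin{remark}
For $s=1$, and for $s=2$, $d=1$, $\gamma_0\le1$, the order $T_n^*$ is that of $n\delta_n^*(\gamma_0)$ in \cite{Lejeune}. Those times are therefore minimal among all procedures.
\end{remark}

\subsection{Histogram and frequency polygon}

Consider the histogram on a partition into cubes of side $h$. For $d=1$, the frequency polygon interpolates it linearly between the centers of the bins. When time is the binding constraint, neither can be improved, even by a constant factor.

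\begin{corollary}\label{hist}
Let $\gamma_0\le1$, and use periodic sampling with $h=\max\{h_n,(b_T/\ln T)^{1/(2s)}\}$. Let $\hat f$ be the histogram if $s=1$, and the frequency polygon if $s=2$ and $d=1$. Then
\[
\sup_{\X}\E\|\hat f-f\|_2^2\le O(a_n)+(1+o(1))\,b_T .
\]
In particular, this maximal risk is equivalent to $\Rk$ when $T=o(T_n^*)$.
\end{corollary}

\begin{remark}
Let $\gamma_0=1$. With $h=cn^{-1/(2s+d)}$ and $\delta=d_2h^d\ln(h^{-d})$, the additional constant in \cite{Lejeune} is $C_{\gamma_0}=2A/d_2$, where $A$ is the integral of the dominating function (see Remark \ref{link}). Its contribution to the MISE is
\[
\frac{C_{\gamma_0}}{nh^d}=\frac{2A\ln(h^{-d})}{T}\sim b_T .
\]
By Theorem \ref{main}, this is the exact minimax price of dependence, for every $d_2>0$.
\end{remark}

\section{Periodic sampling}\label{periodic}

\subsection{Definitions}

In this section $\gamma_0\le1$. The step $\delta$ is \emph{critical} if $b_T/a_n\to\beta\in(0,\infty)$, in which case $T\asymp T_n^*$. For each $\beta$, fix any sequence $(n,T)$ with this property and put
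\[
\underline C(\beta)=\liminf\frac{\Rk^{\rm per}-a_n}{b_T},\qquad
\overline C(\beta)=\limsup\frac{\Rk^{\rm per}-a_n}{b_T}.
\]
For jittered and Poisson samplings the corresponding limits equal $1$. For periodic sampling they are governed by the real, even, continuous function
\[
\Phi(z)=\int(1-|\xi|^s)_+^2\,e^{-2\pi i\xi\cdot z}\,\dd\xi ,
\]
whose positive and negative parts are denoted by $\Phi_+$ and $\Phi_-$.

\subsection{A criterion for efficiency}

\begin{theorem}\label{per}
Let $\gamma_0\le1$.
\begin{enumerate}
\item If $\Phi\ge0$, or if $b_T/a_n$ tends to $0$ or to $\infty$, then $\Rk^{\rm per}\sim a_n+b_T$.
\item If $\Phi$ takes a negative value, then $\underline C(\beta)>1$ for every $\beta\in(0,\infty)$. Hence $\liminf\Rk^{\rm per}/\Rk>1$ at every critical step.
\item We have
\[
\liminf_{\beta\to0}\underline C(\beta)\ge\int\Phi_+ ,
\]
and this integral is infinite if and only if $d\ge5$. If $\gamma_0=1$, then also $\overline C(\beta)\le\int\Phi_+$ for all $\beta$, so that $\underline C(\beta)$ and $\overline C(\beta)$ both tend to $\int\Phi_+$ as $\beta\to0$.
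\end{enumerate}
\end{theorem}

By Bochner's theorem, $\Phi\ge0$ means that $(1-|\xi|^s)_+^2$ is positive definite. Deciding this is a case of the Kuttner--Golubov problem. For $\nu>0$, it is known that $(1-|\xi|)_+^\nu$ is positive definite on $\R^d$ if and only if $\nu\ge(d+1)/2$, and that $(1-|\xi|^s)_+^\nu$ is never positive definite if $s\ge2$; see Askey \cite{Askey}, Golubov \cite{Golubov} and Gneiting \cite{Gneiting}.

\begin{corollary}
Let $\gamma_0\le1$ and let the step be critical. If $s=1$, then $\Rk^{\rm per}\sim\Rk$ if and only if $d\le3$. If $s\ge2$ or $d\ge5$, then $\liminf\Rk^{\rm per}/\Rk>1$.
\end{corollary}

\begin{remark}
The loss concerns all estimators, and it is a form of aliasing. With jittered or Poisson times, the variance of the empirical characteristic function is essentially $1/n$ plus the variance for the continuous record, which is nonnegative at each frequency. On a grid, the term added to $1/n$ can take both signs. A process tuned to the grid can then move variance to the frequencies where it costs most. The use of random times against aliasing goes back to Shapiro and Silverman \cite{SS}, in spectral estimation.
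\end{remark}

\section{Discussion}\label{disc}

For $\gamma_0\le1$, the costs of a finite sample and of a finite horizon add up exactly. The reason is that they arise at different spatial frequencies. Pinsker's term comes from frequencies of order $1/h_n$ and uses the whole smoothness budget. The term $b_T$ can be placed at much lower frequencies, where it uses almost none of it.

Our bounds are minimax statements over $\X$. The least favorable processes depend on $n$ and $T$ and have discontinuous paths. Smaller models, such as the diffusions of \cite{AG1,AG2,BN}, may have smaller risks. Part 3 of Theorem \ref{per} compares the excesses over $a_n$; the total risks always have the same order. We have not found the constant for $\gamma_0>1$, nor the constant of periodic sampling at a fixed $\beta$ when $\Phi$ changes sign.

\section{Proofs}\label{proofs}

The letter $C$ denotes constants that do not depend on $n$, $T$, the scheme or the estimator. We use the van Trees inequality in the following form (Gill and Levit \cite{GL}).

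\begin{lemma}[van Trees inequality]\label{vT}
Let a real parameter $\theta$ have a $C^1$ prior density on a compact interval, vanishing at the endpoints and with Fisher information $\mathcal I$. Suppose that the likelihood, with respect to some probability measure, is bounded away from zero and has a bounded continuous derivative in $\theta$. Let $I(\theta)$ be its Fisher information. If $\Psi$ is affine with slope $\Psi'$, then every estimator $\hat\Psi$ satisfies
\[
\E(\hat\Psi-\Psi(\theta))^2\ge\frac{(\Psi')^2}{\E I(\theta)+\mathcal I}.
\]
\end{lemma}

\subsection{Upper bounds}\label{upper}

Take $h=\max\{h_n,(b_T/\ln T)^{1/(2s)}\}$ if $\gamma_0\le1$, and $h=\max\{h_n,b_T^{1/(2s)}\}$ if $\gamma_0>1$. Let
\[
M(x)=2\int_0^\infty\min\{\omega(u),x\}\,\dd u .
\]
As $x\to\infty$, $M(x)$ tends to $2\int_0^\infty\omega$ if $\gamma_0<1$, is equivalent to $2A\ln x$ if $\gamma_0=1$, and has order $x^{1-1/\gamma_0}$ if $\gamma_0>1$. So, for each fixed $C$,
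\begin{equation}\label{M}
\frac{M(Ch^{-d})}{T}\le
\begin{cases}(1+o(1))\,b_T&\text{if }\gamma_0\le1,\\ O(b_T)&\text{if }\gamma_0>1.\end{cases}
\end{equation}
Since $\omega$ is nonincreasing, we also have
\begin{equation}\label{sum}
\frac2n\sum_{r\ge1}\min\{\omega(r\delta),x\}\le\frac{M(x)}T .
\end{equation}
Let $Z(\xi)=n^{-1}\sum_ke^{-2\pi i\xi\cdot X_{t_k}}$, and define $\hat f^P$ by $\F\hat f^P(\xi)=\lambda(h\xi)Z(\xi)$.

\begin{lemma}\label{up}
Let $\psi\ge\lambda^2$ be even and continuous, with $\psi$ and $\F\psi$ integrable. If $\gamma_0\le1$, then for jittered and Poisson samplings
\[
\sup_\X\E\|\hat f^P-f\|_2^2\le a_n+(\|\F\psi\|_1+o(1))\,b_T .
\]
For periodic sampling the same bound holds after adding $(nh_n^d)^{-1}\int(\psi-\lambda^2)$. If $\gamma_0>1$, both statements hold with a coefficient $O(1)$ in front of $b_T$.
\end{lemma}

\begin{proof}
In the three schemes $\E Z=\F f$. As $1-\lambda(h\xi)\le|h\xi|^s$, the MISE is at most $Lh^{2s}+\int\lambda^2(h\xi)\,\mathrm{Var}\,Z(\xi)\,\dd\xi$. Put
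\[
\Gamma_u(\xi)=\iint\cos(2\pi\xi\cdot(y-z))\,g_u(y,z)\,\dd y\,\dd z .
\]
This is the real part of a covariance between variables of modulus one, so $|\Gamma_u|\le1$. With H(ii), we get
\begin{align}
\int\psi(h\xi)\Gamma_u(\xi)\,\dd\xi
&=\iint h^{-d}\,\F\psi\Big(\frac{y-z}h\Big)g_u(y,z)\,\dd y\,\dd z\label{cov}\\
&\le\min\{\|\F\psi\|_1\,\omega(u),\ \|\psi\|_1h^{-d}\}.\nonumber
\end{align}
For jittered and Poisson samplings, condition on the path. Then $Z(\xi)$ is an average of $n$ independent variables of modulus one, with mean $T^{-1}\int_0^Te^{-2\pi i\xi\cdot X_t}\dd t$. Hence
\[
\mathrm{Var}\,Z(\xi)\le\frac1n+\frac2T\int_0^T\Big(1-\frac uT\Big)\Gamma_u(\xi)\,\dd u .
\]
The last term is a variance. We may therefore replace $\lambda^2$ by $\psi$ in front of that term alone, and conclude by (\ref{cov}) and (\ref{M}). For periodic sampling,
\[
0\le\mathrm{Var}\,Z(\xi)\le\frac1n+\frac2n\sum_{r=1}^{n-1}\Big(1-\frac rn\Big)\Gamma_{r\delta}(\xi).
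\]
We replace $\lambda^2$ by $\psi$ in front of the whole expression and also use (\ref{sum}).
\end{proof}

The choice $\psi(\xi)=e^{\pi\eta^2(1-|\xi|^2)}$ has $\|\F\psi\|_1=e^{\pi\eta^2}$. Since $\eta>0$ is arbitrary, this proves all the upper bounds of Theorem \ref{main}. It also proves the upper bound in part 1 of Theorem \ref{per} when $b_T/a_n\to\infty$. When $b_T/a_n\to0$, take $\psi$ smooth and compactly supported with $\int(\psi-\lambda^2)$ small. When $\Phi\ge0$, take $\psi=\lambda^2$, for which $\|\F\psi\|_1=\lambda^2(0)=1$.

Now let $\gamma_0=1$ and $\Phi\in L_1$. We have $-g_u\le\min\{f\otimes f,\varphi\,\omega(u)\}$. By Young's inequality, the left side of (\ref{cov}) with $\psi=\lambda^2$ is at most
\[
\min\Big\{\omega(u)\int\Phi_+,\ Ch^{-d}\Big\}+\min\{\omega(u),\|f\|_2^2\}\int\Phi_- .
\]
The norm $\|f\|_2$ is bounded on $\X$, because $|\F f|\le1$ and $|f|_s^2\le L$. By (\ref{sum}), the second term contributes $O(1/T)=o(b_T)$. Therefore
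\begin{equation}\label{upPhi}
\Rk^{\rm per}\le a_n+\Big(\int\Phi_++o(1)\Big)b_T .
\end{equation}

\subsection{A family of processes}\label{family}

The lower bounds rest on one construction. Time is cut into short slots, which are grouped into clusters. A cluster chooses a small cube in space, and its slots take values in that cube. The mass of a cube can then be learned only from the number of clusters that choose it, however often each cluster is observed.

Processes assembled from independent pieces were used for continuous-time lower bounds in \cite{Bosq98,BB}. Deriving Pinsker's bound from Lemma \ref{vT} is also a known method; see \cite{BL,Dal}. The task here is to spread the clusters in time so that no constant is lost in H(ii).

\subsubsection{Marginal densities}

Let $\eta<1/4$ be the reciprocal of an integer, and put $c_\eta=(1-4\eta)^{2d+5}$. Identify $\TT=[0,1)^d$ with the torus. The functions
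\[
e_k(x)=\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x),\qquad k\in\Z^d,
\]
are orthonormal on $\TT$, with $e_0=1$ and $e_k^2\le2$. Fix $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\int\chi\ge1-\eta$, and fix a finite set $\K\subset\Z^d$. Let $\rho\to0$ and $v_k>0$, $k\in\K$, depend on $(n,T)$ in such a way that
\begin{equation}\label{V}
L':=\limsup\ \rho^{-2s}\sum_{k\in\K}v_k|\chi e_k|_s^2<L .
\end{equation}

Fix a $C^\infty$ density $f_0$ which equals its maximum $c$ on $[0,D]^d$ and vanishes outside $[-\eta D,(1+\eta)D]^d$. By dilation, we take $D$ so large that $|f_0|_s+\sqrt{L'}<\sqrt L$. Place $J=\lfloor D/\rho\rfloor^d$ disjoint cubes $y_j+\rho\TT$ in $[0,D]^d$, and put $q=c\rho^d$. Then
\[
Jq\le cD^d<1,\qquad Jq\to cD^d\ge(1+2\eta)^{-d}.
\]
For a function $a$ on $\TT$, let $[a]_j(y)=a((y-y_j)/\rho)$ on the $j$th cube, and $[a]_j=0$ elsewhere.

The parameter is $\theta=(\theta_{jk})_{j\le J,\,k\in\K}$, with the prior $\theta_{jk}=(v_k/c)^{1/2}\zeta_{jk}$. The $\zeta_{jk}$ are i.i.d.\ and symmetric, with a density as in Lemma \ref{vT}, variance at most $1$ and Fisher information at most $1+\eta$. A smoothly truncated normal density has these properties. By (\ref{V}), $\max|\theta_{jk}|\le C\rho^s$. We set $\theta_{j0}=0$ if $0\notin\K$.

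For $m\ge2$, a \emph{cluster law} is a law $P_\theta$ of a vector $(\iota,x_1,\dots,x_m)\in\{0,\dots,J\}\times\TT^m$, exchangeable in the $x_i$, such that for $1\le j\le J$
\begin{align}
P_\theta(\iota=j,\ x_1\in\dd x)&=q\Big(1+\sum_{k\in\K}\theta_{jk}e_k(x)\Big)\dd x,\label{C1}\\
P_\theta(\iota=j,\ x_1\in\dd x,\ x_2\in\dd x')&\le q\,\bar p\ \dd x\,\dd x'.\label{C2}
\end{align}
Here $\bar p\ge1$ does not depend on $\theta$. We call $\iota$ the label. Given $\iota=0$, the $x_i$ are independent and uniform. Two cluster laws will be specified later.

Given the vector, define $Y_1,\dots,Y_m$ independently as follows. If $\iota\ne0$, let $Y_i=y_\iota+\rho x_i$ with probability $\chi(x_i)$. In all other cases, draw $Y_i$ from the density
\[
w=\frac{f_0-c\sum_j[\chi]_j}{1-Jq\int\chi}\le C .
\]
By (\ref{C1}), each $Y_i$ has the smooth density
\begin{equation}\label{F}
F_\theta=f_0+c\sum_{j,k}\theta_{jk}[\chi e_k]_j-\Delta_\theta w,\qquad
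\Delta_\theta=q\sum_{j,k}\theta_{jk}\int\chi e_k ,
\end{equation}
and $\|F_\theta-f_0\|_\infty\le C\rho^s$. By (\ref{C2}), the density of $(Y_1,Y_2)$ is at most
\begin{equation}\label{pair}
q\bar p\rho^{-2d}+F_\theta\otimes w+w\otimes F_\theta+w\otimes w\le c\bar p\rho^{-d}+C .
\end{equation}
Let $f_\theta$ be the convolution of $F_\theta$ with the uniform law on $\varepsilon\TT$. We choose $\varepsilon\in(0,\eta D]$, depending on $(n,T)$, so small that $\sup_\theta\|f_\theta-F_\theta\|_2=o(\rho^s)$.

\begin{lemma}\label{sob}
The prior probability that $|f_\theta|_s^2\le L$ tends to one.
\end{lemma}

\begin{proof}
For all real coefficients $z_{jk}$,
\begin{equation}\label{gram}
\Big|\sum_{j,k}z_{jk}[\chi e_k]_j\Big|_s^2\le C\rho^{d-2s}\sum_{j,k}z_{jk}^2 .
\end{equation}
For integer orders this follows by scaling, since the cubes are disjoint. H\"older's inequality between the orders $0$ and $\lceil s\rceil$ gives the general case. The same argument gives $|w|_s\le C\rho^{-s}$. As $\E\Delta_\theta^2\le C\rho^{2s+d}$, we see that $|\Delta_\theta w|_s\to0$ in probability.

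The squared seminorm of the middle term of (\ref{F}) is a quadratic form $\theta'\mathbf G\theta$. Its mean is at most $Jq\rho^{-2s}\sum_kv_k|\chi e_k|_s^2\le L'+o(1)$. By (\ref{gram}), $\mathrm{tr}\,\mathbf G^2\le CJ\rho^{2d-4s}$. The coordinates of $\theta$ are independent and symmetric, so the variance of the form is at most $C\rho^{4s}\,\mathrm{tr}\,\mathbf G^2=O(\rho^d)$. We conclude by Chebyshev's inequality, the choice of $D$ and $|f_\theta|_s\le|F_\theta|_s$.
\end{proof}

\subsubsection{Arrangement in time}

Put $\Omega(x)=2\int_x^\infty\omega$. By convexity, $\omega$ has P\'olya's representation
\[
\omega(u)=\int(1-u/b)_+\,\mu(\dd b),\qquad\mu(\dd b)=b\,\omega''(\dd b).
\]
It gives $\Omega(x)=\int b^{-1}(b-x)_+^2\,\mu(\dd b)$, hence $\Omega(x)\le\int_{[x,\infty)}b\,\mu(\dd b)<\infty$. We can thus fix $B$ such that, for all small $x$,
\begin{equation}\label{B}
\int_{[x,B]}b\,\mu(\dd b)\ge(1-\eta)\Omega(x).
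\end{equation}

Let $K\ge1$ be an integer, let $\tau>0$, and suppose that $\ell:=mK\tau\to0$. The process is built in four steps.
\begin{enumerate}
\item Cut $\R$ into \emph{blocks} by a stationary renewal process. Its inter-arrival times are $N\ell$, where $N=\lfloor b/\ell\rfloor$ and the law of $b$ is proportional to $\mu$ on $[\ell/\eta,B]$.
\item Cut a block of length $N\ell$ into $NmK$ half-open \emph{slots} of length $\tau$. Sort them into $K$ \emph{classes} by their rank modulo $K$. Partition each class, independently and uniformly at random, into $N$ \emph{clusters} of $m$ slots.
\item Give each cluster an independent vector with law $P_\theta$, and assign the resulting $Y_1,\dots,Y_m$ to its slots.
\item On a slot starting at time $a$ and carrying the value $Y$, put $X_t=Y+\varepsilon W_{t-a}$. Each slot has its own independent copy of $W$, a fractional Brownian motion on the torus $\TT$ with independent coordinates and uniform starting point. Its index $H\in(0,1)$ is fixed with $Hd<\gamma_0$.
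\end{enumerate}
The process is measurable and strictly stationary. The last step serves only to give it bivariate densities at small lags.

\begin{lemma}\label{class}
Suppose that
\begin{equation}\label{Tcond}
\limsup\ \frac{m-1}{m}\,\frac{\bar p\,\ell}{\rho^d\,\Omega(\ell/\eta)}\le c_\eta .
\end{equation}
There is $\tau_0>0$, depending on $\varepsilon$ but not on $m$, $K$ or the cluster law, with the following property. If $\tau\le\tau_0$ and $n,T$ are large, then for every $\theta$ the process has marginal density $f_\theta$ and satisfies H(ii).
\end{lemma}

\begin{proof}
Condition on steps 1 and 2. Each $X_t$ then has density $f_\theta$, and values in different clusters are independent. So only two events contribute to $g_u$.

The first is that $0$ and $u$ lie in distinct slots of one cluster. Call its probability $\varpi(u)$. In a block of length $N\ell$, two distinct slots share a cluster with probability at most
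\[
\frac{m-1}{Nm-1}\le\frac{m-1}{(1-\eta)mN},
\]
since $N\ge1/\eta$. By stationarity of the renewal process, and with integrals over $[\ell/\eta,B]$,
\[
\varpi(u)\le\frac{m-1}{(1-\eta)m}\,\frac{\int N^{-1}(N\ell-u)_+\,\mu(\dd b)}{\int N\ell\,\mu(\dd b)}
\le\frac{m-1}{m}\,\frac{\ell\,\omega(u)}{(1-\eta)^3\,\Omega(\ell/\eta)} .
\]
We used $N^{-1}(N\ell-u)_+\le\ell(1-u/b)_+$, then $N\ell\ge(1-\eta)b$ and (\ref{B}).

The process takes its values in $Q=[-2\eta D,(1+2\eta)D]^d$, and $c\le(1+4\eta)^d/|Q|$. The bound (\ref{pair}) is preserved by step 4. By (\ref{Tcond}), the first event therefore contributes to $|g_u|$ at most
\[
\varpi(u)(c\bar p\rho^{-d}+C)\le(1-\eta)\,\omega(u)/|Q|
\]
for large $n,T$.

The second event is that $0$ and $u$ lie in one slot, which requires $u<\tau$. For $u\le1$, the density of $(W_t,W_{t+u})$ is at most $Cu^{-Hd}$. Integrating first in $W_t$, we see that $(Y+\varepsilon W_t,Y+\varepsilon W_{t+u})$ has a density bounded by $C\|F_\theta\|_\infty\varepsilon^{-d}u^{-Hd}$. Since $Hd<\gamma_0$, this event contributes at most $\eta\,\omega(u)/(2|Q|)$ if $\tau_0$ is small enough. Altogether,
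\begin{equation}\label{member}
|g_u(y,z)|\le(1-\eta/2)\,\frac{\one_Q(y)}{|Q|}\,\omega(u),\qquad u>0 .
\end{equation}
This implies H(ii).
\end{proof}

\subsubsection{The Bayes risk}

Apart from the cluster vectors, all the randomness above can be generated from variables that are independent of these vectors and whose law is free of $\theta$. We reveal these variables to the statistician, together with the seed of the scheme. We also reveal enough of the cluster vectors to recompute the sample. In both applications, the likelihood of this \emph{enlarged experiment} with respect to $\theta=0$ is, for given $(n,T)$, a product of boundedly many factors, each smooth in $\theta$ and close to one. Lemma \ref{vT} thus applies. Let $I_{jk}(\theta)$ be the Fisher information for $\theta_{jk}$, and put
\[
I_k=\sup_\theta\sum_{j=1}^JI_{jk}(\theta).
\]

\begin{lemma}\label{bayes}
Under (\ref{V}), (\ref{Tcond}) and $\tau\le\tau_0$, the minimax risk of the scheme is at least
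\[
c_\eta\sum_{k\in\K}\frac1{\rho^dI_k+1/v_k}-o(\rho^{2s}),
\]
where the remainder does not depend on the scheme.
\end{lemma}

\begin{proof}
The functional $\Psi_{jk}(\theta)=\int F_\theta[e_k]_j$ is affine, and its range is an interval of length $O(\rho^{d+s})$. Given an estimator $\hat f$, let $\hat\Psi_{jk}$ be the point of this interval nearest to $\int\hat f[e_k]_j$. By Bessel's inequality,
\[
\mathcal L:=\rho^{-d}\sum_{j,k}(\hat\Psi_{jk}-\Psi_{jk})^2\le\min\{\|\hat f-F_\theta\|_2^2,\ C\rho^{2s}\}.
\]
By the choice of $\varepsilon$, it follows that $\|\hat f-f_\theta\|_2^2\ge\mathcal L-o(\rho^{2s})$. By Lemmas \ref{sob} and \ref{class}, the process belongs to $\X$ outside a set of vanishing prior probability. Since $\mathcal L\le C\rho^{2s}$, the maximal risk of $\hat f$ is at least $\E\mathcal L-o(\rho^{2s})$, where the expectation includes the prior.

The slope of $\Psi_{jk}$ in $\theta_{jk}$ is $q(\int\chi e_k^2+O(\rho^d))\ge(1-3\eta)q$. Apply Lemma \ref{vT} with the other coordinates fixed. Then apply Jensen's inequality over these coordinates and over $j$. This gives
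\[
\E\mathcal L\ge\sum_k\frac{\rho^{-d}J(1-3\eta)^2q^2}{I_k/J+(1+\eta)c/v_k}
=\sum_k\frac{(1-3\eta)^2(Jq)^2}{\rho^dI_k+(1+\eta)Jq/v_k}.
\]
The bounds on $Jq$ complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

By Section \ref{upper}, only the lower bounds on $\Rk$ remain.

\subsubsection{Information under an arbitrary scheme}

Given $\ell$, take $K=1$ and $m$ so large that $\tau=\ell/m\le\tau_0$. Let $P_\theta(\iota=j)=q(1+\theta_{j0})$ for $j\ge1$. The remaining mass $P_\theta(\iota=0)$ is bounded away from zero. Given $\iota=j\ge1$, let the $x_i$ be i.i.d.\ with density $(1+\sum_k\theta_{jk}e_k)/(1+\theta_{j0})$. This is a cluster law with $\bar p=1+o(1)$.

Reveal the labels of all clusters in the blocks meeting $[0,T]$. There are at most $(T+2B)/\ell$ of them. Then run the scheme, and reveal the variable $x_i$ of a slot when that slot is first visited. Given the past, this variable has the density prescribed by its label. The successive scores are thus martingale differences, and their second moments add.

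A label carries no information on $\theta_{jk}$ for $k\ne0$. For $k=0$, its information summed over $j$ is
\[
\sum_j\Big(\frac q{1+\theta_{j0}}+\frac{q^2}{P_\theta(\iota=0)}\Big)\le1+o(1).
\]
A revealed $x_i$ has a nonzero score only for $j=\iota$. The conditional second moment of this score is $1+o(1)$ for $k\ne0$, and at most $C\sum_{k'\ne0}v_{k'}$ for $k=0$. At most $n$ slots are visited. Hence, uniformly over all schemes,
\begin{equation}\label{info}
I_k\le(1+o(1))\,n\quad(k\ne0),\qquad
I_0\le(1+o(1))\frac T\ell+Cn\sum_{k\ne0}v_k .
\end{equation}

\subsubsection{Choice of the prior}\label{prior}

Put $\sigma_0(\xi)=\lambda(\xi)/|\xi|^s$ and $G(x,y)=xy/(x+y)$. Then $\int|\xi|^{2s}\sigma_0=L_0$ and $G(1,\sigma_0)=\lambda$. Let $\sigma$ be continuous and zero near the origin, with $0\le\sigma\le\sigma_0$.

Suppose first that $\gamma_0\le1$ and $b_T/a_n\to\beta\in(0,\infty)$. For a fixed large $R$, take
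\begin{equation}\label{choice}
\rho=Rh_n,\qquad v_0=\frac{b_T}\eta,\qquad v_k=\frac{\sigma(k/R)}{n\rho^d}\quad(k\ne0),
\end{equation}
and $\K=\{0\}\cup\{k:\sigma(k/R)>0\}$.

We check (\ref{V}). The function $\F(\chi e_k)$ equals $\frac{1-i}2\F\chi(\cdot-k)+\frac{1+i}2\F\chi(\cdot+k)$, and $\F\chi$ decreases rapidly. Hence $|\chi e_k|_s^2\sim|k|^{2s}\|\chi\|_2^2$ as $|k|\to\infty$. The terms $k\ne0$ in (\ref{V}) add up to
\[
\frac L{L_0}R^{-d-2s}\sum_{k\ne0}\sigma(k/R)|\chi e_k|_s^2
\ \xrightarrow[R\to\infty]{}\ \frac L{L_0}\|\chi\|_2^2\int|\xi|^{2s}\sigma<L .
\]
The term $k=0$ is $O(R^{-2s})$. So (\ref{V}) holds for all large $R$.

Take $\ell=c_\eta\rho^dTb_T$. Then
\begin{equation}\label{slow}
\Omega(\ell/\eta)\sim Tb_T .
\end{equation}
For $\gamma_0<1$ this holds because $\ell\to0$. For $\gamma_0=1$ it holds because $\rho^{2s}\asymp b_T$, so that $\ln(1/\ell)\sim\frac d{2s}\ln T$. Thus (\ref{Tcond}) is satisfied. By (\ref{info}), $\rho^dI_0\le(1+o(1))/(c_\eta b_T)+O(1)$. Lemma \ref{bayes} now yields
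\[
\Rk\ge\frac{c_\eta}{nh_n^d}\,R^{-d}\sum_{k\ne0}G(1,\sigma(k/R))+\frac{c_\eta\,b_T}{c_\eta^{-1}+\eta}-o(a_n).
\]
Divide by $a_n+b_T$ and take the lower limit. Then let $R\to\infty$, $\sigma\uparrow\sigma_0$ and $\eta\to0$. We obtain $\liminf\Rk/(a_n+b_T)\ge1$.

Each of the two terms can also be obtained alone, with no relation between $n$ and $T$.
\begin{itemize}
\item[--] Remove $0$ from $\K$ and take $\ell=\rho^{2d}$. This gives $\Rk\ge(1-o(1))a_n$ for every $\gamma_0$.
\item[--] Take $\K=\{0\}$, $v_0=b_T/\eta$ and $\rho=Rb_T^{1/(2s)}$, with $R$ large enough for (\ref{V}). If $\gamma_0\le1$, the choice $\ell=c_\eta\rho^dTb_T$ again satisfies (\ref{slow}), and gives $\Rk\ge(1-o(1))b_T$.
\item[--] If $\gamma_0>1$, keep these $\K$, $v_0$ and $\rho$, and take $\ell=c_1\rho^{d/\gamma_0}$. Since $\Omega(x)\asymp x^{1-\gamma_0}$ near zero, (\ref{Tcond}) holds for small $c_1>0$. As $\rho^dT/\ell\asymp1/b_T$, we get $\Rk\ge b_T/C$.
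\end{itemize}
Every sequence $(n,T)$ has a subsequence along which $b_T/a_n$ converges in $[0,\infty]$. Both parts of the theorem follow. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{hist}}

Let $\pi_j$ denote the bins. By H(ii), and since the bins are disjoint,
\[
h^{-d}\sum_j\mathrm{Cov}\big(\one_{\pi_j}(X_0),\one_{\pi_j}(X_u)\big)\le\min\{\omega(u),h^{-d}\}.
\]
By (\ref{sum}), the integrated variance of the histogram is at most $(nh^d)^{-1}+M(h^{-d})/T$. By convexity of the square, that of the frequency polygon is no larger.

For the histogram, Poincar\'e's inequality on each bin bounds the integrated squared bias by $Ch^2|f|_1^2$. Between two consecutive centers, the mean of the frequency polygon depends only on the restriction of $f$ to the two bins, and it reproduces affine functions. Taylor's formula with integral remainder then bounds its integrated squared bias by $Ch^4|f|_2^2$. In both cases the bias term is $O(h^{2s})=O(a_n)+o(b_T)$, and (\ref{M}) gives the stated inequality. Finally, $T=o(T_n^*)$ implies $a_n=o(b_T)$, and Theorem \ref{main} applies. \hfill$\blacksquare$

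\subsection{Proof of Theorem \ref{per}}

Part 1 follows from Section \ref{upper} and Theorem \ref{main}. From now on $b_T/a_n\to\beta\in(0,\infty)$, and we put
\[
\kappa=\beta P_0=\lim nh_n^db_T,\qquad\text{so that}\qquad nh_n^d(a_n+b_T)\to P_0+\kappa .
\]

\subsubsection{Information under periodic sampling}

When $K\tau=\delta$, the grid sees whole clusters, apart from end effects. We can then use dependence inside a cluster. Call a \emph{configuration} a law $\Pi$ on $\TT^m$, $m\ge2$, which is exchangeable and invariant under common translations, and under which $x_2-x_1$ has a bounded density $p$. This density is even. Put
\[
S_k=1+(m-1)\int_\TT p(z)\cos(2\pi k\cdot z)\,\dd z .
\]
In the language of point processes, $S_k$ is the structure factor. We have $S_0=m$ and
\begin{equation}\label{eig}
\E_\Pi\Big[\sum_ie_k(x_i)\,\Big|\,x_1\Big]=S_ke_k(x_1),\qquad
\E_\Pi\Big(\sum_ie_k(x_i)\Big)^2=mS_k .
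\end{equation}

\begin{lemma}\label{conf}
Let $\nu\ge0$, and let $S\ge1/2$ be bounded and continuous on $\R^d$. Suppose that, along a sequence $R\to\infty$, there are configurations with
\[
\frac m{R^d}\to\nu,\qquad\limsup\frac{(m-1)\|p\|_\infty}{R^d}<\kappa,\qquad\sup_{k\ne0}|S_k-S(k/R)|\to0 .
\]
Then, with $C_d$ equal to twice the volume of the unit ball,
\[
\liminf nh_n^d\,\Rk^{\rm per}\ge P_0+\nu+\int\lambda^2(S-1)-C_d\|S-1\|_\infty^2 .
\]
\end{lemma}

\begin{proof}
Fix a small $\eta$, a function $\sigma$ as in Section \ref{prior}, and then a large $R$. We may assume that $(m-1)\|p\|_\infty\le c_\eta\kappa R^d$, that all $S_k$ are positive, and that the prior (\ref{choice}) satisfies (\ref{V}). The configuration now stays fixed as $n,T\to\infty$. For $j\ge1$, define
\[
P_\theta(\iota=j,\ \dd x_1\cdots\dd x_m)
=q\Big(1+\sum_{k\in\K}\frac{\theta_{jk}}{S_k}\sum_{i=1}^me_k(x_i)\Big)\Pi(\dd x_1\cdots\dd x_m),
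\]
and give the remaining mass to $\iota=0$. The bracket tends to one uniformly. By (\ref{eig}), this is a cluster law with $\bar p=(1+o(1))\|p\|_\infty$.

Take $\tau=\delta/K$, with $K$ so large that $\tau\le\tau_0$. Then $\ell=m\delta$. Since $\delta\sim h_n^dTb_T/\kappa$, we have $\ell\asymp\rho^dTb_T$, and (\ref{slow}) holds again. The left side of (\ref{Tcond}) equals $(m-1)\|p\|_\infty/(\kappa R^d)\le c_\eta$.

The length of each block is a multiple of $\delta=K\tau$, so all the sampling times fall in the same class. Reveal the full vectors of the clusters of this class in the blocks meeting $[0,T]$. There are at most $(T+2B)/\ell=(1+o(1))n/m$ of them. By (\ref{eig}), the information of one vector on $\theta_{jk}$, summed over $j$, is at most
\[
(1+o(1))Jq\frac m{S_k}+CJq^2\le(1+o(1))\frac m{S_k}.
\]
The term $CJq^2$ accounts for the label $0$. Hence $I_k\le(1+o(1))n/S_k$ for every $k\in\K$, including $k=0$. Lemma \ref{bayes} gives
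\[
\liminf nh_n^d\,\Rk^{\rm per}\ge c_\eta\Big\{G\Big(\frac m{R^d},\frac\kappa\eta\Big)+R^{-d}\sum_{k\ne0}G(S_k,\sigma(k/R))\Big\}.
\]
Let $R\to\infty$, $\sigma\uparrow\sigma_0$ and $\eta\to0$. The right side tends to $\nu+\int G(S,\sigma_0)$. Finally, $G(1,\sigma_0)=\lambda$, $\partial_xG(1,\sigma_0)=\lambda^2$, and $|\partial_x^2G|\le4$ for $x\ge1/2$. Taylor's formula, integrated over the unit ball, completes the proof.
\end{proof}

The two configurations below are described on the torus $(\R/R\Z)^d$. They are carried to $\TT$ by dividing by $R$. We use the function
\[
\Lambda_r(z)=\prod_{i=1}^d(1-|z_i|/r)_+ ,
\]
which satisfies
\begin{equation}\label{tent}
\sum_{k\in\Z^d}\Lambda_r(z+rk)=1,\qquad\int\Phi\Lambda_r=\int\lambda^2\,\F\Lambda_r\ge0 .
\end{equation}

\subsubsection{Proof of part 2}

We make pairs of points slightly rarer at the separations where $\Phi$ is negative. Let $U$ be a nonempty, bounded, symmetric open set on which $\Phi<0$. For $r$ so large that $U\subset(-r/2,r/2)^d$, put
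\[
\varepsilon_r=|U|/r^d,\qquad\psi_r=\Lambda_r\cdot(\varepsilon_r-\one_{U+r\Z^d}).
\]
By (\ref{tent}),
\[
\int\Phi\psi_r\ge\int_U|\Phi|\Lambda_r-\|\Phi\|_\infty\int_U(1-\Lambda_r)
\ \xrightarrow[r\to\infty]{}\ \int_U|\Phi|>0 .
\]
Fix $r$ such that $\int\Phi\psi_r>\varepsilon_r$. Let $0<\alpha<e^{-\kappa r^d}$ and $\nu=\kappa(1-\alpha\varepsilon_r)$. For $R$ a large multiple of $r$, put
\[
m=\lfloor\nu R^d\rfloor,\qquad\alpha'=\alpha\,\big(1-(r/R)^d\big)^{-(m-2)} .
\]
Then $\alpha'\to\alpha e^{\nu r^d}<1$.

Draw $m$ independent uniform points on $(\R/R\Z)^d$, and an independent, uniformly shifted tiling by cubes of side $r$. In each tile that contains exactly two points, redraw these two points in the tile, with joint density
\[
r^{-2d}\big\{1+\alpha'\big(\varepsilon_r-\one_{U+r\Z^d}(x-x')\big)\big\}.
\]
This density is nonnegative and symmetric, and has uniform marginals. The resulting law is exchangeable and translation invariant.

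Given the tiling and the tile of each point, the first two points are still independent and uniform in their tiles, unless they are alone in a common tile. Given that they share a tile, they are alone with probability $(1-(r/R)^d)^{m-2}$. Two locations differing by $z\in[-R/2,R/2)^d$ share a tile with probability $\Lambda_r(z)$. Therefore
\[
p(z/R)=1+\alpha\psi_r(z),\qquad S_k=1+\frac{m-1}{R^d}\,\alpha\,\F\psi_r(k/R)\quad(k\ne0).
\]
We have $\|p\|_\infty\le1+\alpha\varepsilon_r$ and $\nu(1+\alpha\varepsilon_r)<\kappa$. For small $\alpha$, Lemma \ref{conf} applies with $S=1+\nu\alpha\F\psi_r$. Since $\int\lambda^2\F\psi_r=\int\Phi\psi_r$, it gives
\[
\liminf nh_n^d\,\Rk^{\rm per}\ge P_0+\kappa+\kappa\alpha\Big(\int\Phi\psi_r-\varepsilon_r\Big)-O(\alpha^2).
\]
For small $\alpha>0$ this exceeds $P_0+\kappa$, so $\underline C(\beta)>1$.

\subsubsection{Proof of part 3}

Now let $U$ be the intersection of $\{\Phi>0\}$ with a ball centered at the origin. Suppose that $\kappa|U|\le1/2$, and let $0<\kappa'<\kappa$. Take $m=2$. Let the first point be uniform on $(\R/R\Z)^d$, and let the difference of the two points be independent of it, with density
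\[
\kappa'\one_U+(1-\kappa'|U|)R^{-d}.
\]
Then $\|p\|_\infty/R^d\to\kappa'$ and $S_k=1+\kappa'\F\one_U(k/R)$ for $k\ne0$. Apply Lemma \ref{conf} with $\nu=0$ and $S=1+\kappa'\F\one_U$, and let $\kappa'\uparrow\kappa$. We find
\[
\underline C(\beta)\ge\int_U\Phi-C_d\,\kappa|U|^2 .
\]
Let $\beta\to0$, and then let the ball grow. This proves the lower bound.

By (\ref{tent}) and monotone convergence, $\int\Phi_-\le\int\Phi_+$. So $\int\Phi_+$ is finite if and only if $\Phi\in L_1$. In that case, the upper bound for $\gamma_0=1$ is (\ref{upPhi}); otherwise it is trivial.

It remains to decide when $\Phi\in L_1$. Let $\vartheta$ be smooth, equal to $1$ near the origin and supported in $\{|\xi|<1/2\}$. For $a>0$, the function $\vartheta|\xi|^a$ has an integrable Fourier transform: in a smooth dyadic decomposition, the piece at $|\xi|\asymp2^{-j}$ contributes $O(2^{-ja})$ to the $L_1$ norm. Hence $\F(\vartheta\lambda^2)\in L_1$. Moreover, each of the functions $(1-\vartheta)\lambda^2$ and $(1-\vartheta)(1-|\xi|^2)_+^2$ is the product of the other by a $C_c^\infty$ function. So $\Phi$ is integrable if and only if the Fourier transform of $(1-|\xi|^2)_+^2$ is. This transform is the Bochner--Riesz kernel
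\[
2\pi^{-2}|z|^{-d/2-2}\,\mathrm J_{d/2+2}(2\pi|z|),
\]
where $\mathrm J$ is the Bessel function (Stein and Weiss \cite{SW}, Chapter IV). At infinity it equals a nonzero constant times $|z|^{-(d+5)/2}\{\cos(2\pi|z|-\mathrm{const})+O(1/|z|)\}$. It is therefore integrable if and only if $d\le4$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{AG1} C. Amorino and A. Gloter. Minimax rate of estimation for invariant densities associated to continuous stochastic differential equations over anisotropic H\"older classes. arXiv:2110.02774.

\bibitem{AG2} C. Amorino and A. Gloter. Malliavin calculus for the optimal estimation of the invariant density of discretely observed diffusions in intermediate regime. arXiv:2208.03253.

\bibitem{Askey} R. Askey. Radial characteristic functions. Technical Report 1262, Mathematics Research Center, University of Wisconsin, 1973.

\bibitem{BL} E. Belitser and B. Levit. On minimax filtering over ellipsoids. \emph{Math. Methods Statist.}, 4:259--273, 1995.

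\bibitem{BB} D. Blanke and D. Bosq. A family of minimax rates for density estimators in continuous time. \emph{Stochastic Anal. Appl.}, 18:871--900, 2000.

\bibitem{BP} D. Blanke and B. Pumo. Optimal sampling for density estimation in continuous time. \emph{J. Time Ser. Anal.}, 24:1--23, 2003.

\bibitem{Bosq97} D. Bosq. Parametric rates of nonparametric estimators and predictors for continuous time processes. \emph{Ann. Statist.}, 25:982--1000, 1997.

\bibitem{Bosq98} D. Bosq. \emph{Nonparametric Statistics for Stochastic Processes}. Second edition, Springer, 1998.

\bibitem{BN} C. Butucea and M. H. Neumann. Exact asymptotics for estimating the marginal density of discretely observed diffusion processes. \emph{Bernoulli}, 11:411--444, 2005.

\bibitem{CL} J. V. Castellana and M. R. Leadbetter. On smoothed probability density estimation for stationary processes. \emph{Stochastic Process. Appl.}, 21:179--193, 1986.

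\bibitem{Dal} C. Dalelane. Exact minimax risk for density estimators in non-integer Sobolev classes. arXiv:math/0504383.

\bibitem{EP} S. Yu. Efroimovich and M. S. Pinsker. Estimation of square-integrable probability density of a random variable. \emph{Problems Inform. Transmission}, 18:175--189, 1982.

\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem{Gneiting} T. Gneiting. Criteria of P\'olya type for radial positive definite functions. \emph{Proc. Amer. Math. Soc.}, 129:2309--2318, 2001.

\bibitem{Golubov} B. I. Golubov. On Abel--Poisson type and Riesz means. \emph{Anal. Math.}, 7:161--184, 1981.

\bibitem{Kut} Yu. A. Kutoyants. \emph{Statistical Inference for Ergodic Diffusion Processes}. Springer, 2004.

\bibitem{Lejeune} F.-X. Lejeune. Piecewise linear density estimation for sampled data. arXiv:0709.4543.

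\bibitem{Masry} E. Masry. Probability density estimation from sampled data. \emph{IEEE Trans. Inform. Theory}, 29:696--709, 1983.

\bibitem{Pinsker} M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems Inform. Transmission}, 16:120--133, 1980.

\bibitem{SS} H. S. Shapiro and R. A. Silverman. Alias-free sampling of random noise. \emph{J. Soc. Indust. Appl. Math.}, 8:225--248, 1960.

\bibitem{SW} E. M. Stein and G. Weiss. \emph{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton University Press, 1971.

\end{thebibliography}

\end{document}
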